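# A short convergence proof for zeroth-order Kronecker optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** KronZO is a zeroth-order (ZO) optimizer whose perturbations are Kronecker products of two Gaussian matrices, one of which is frozen for several steps. We give a short proof of the convergence theorem of Allaire, Le Digabel, Orban and Partovi Nia for this method, after a necessary correction. The printed inequality carries a dimension factor $m_2n_2$ on its left side, and a quadratic example shows that it is false whenever $m_2n_2\ge5$. We prove it with that factor replaced by $1$, or by $1/2$ in the degenerate case $m_2n_2\le3$. The assumptions and step sizes are unchanged, and three terms of the right side improve on the original five error terms. The proof consists of two lemmas and a chi-square integral.

**Keywords:** Zeroth-order optimization; Kronecker product; random subspaces; nonconvex stochastic optimization

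## 1 Introduction

ZO methods train a model from loss values alone, which saves the memory needed for back-propagation. Allaire et al. [2] introduced KronZO to pretrain language models in this way. Their main theorem bounds the average squared gradient along the iterates and yields the rate $\mathcal O(T^{-1/2})$. Its proof goes through seven lemmas, two of which defer their main estimates to [5, 8].

We present an analysis that

- obtains both moments of the estimator from the gradient of the finite difference with respect to the sampled direction, so that the smoothed objective and the finite-difference remainders disappear;
- bounds the progress on a subproblem for *every* step size, so that the frozen Gaussian factor can be integrated out exactly;
- corrects a dimension factor in the statement, and shows that the correction is unavoidable up to an absolute constant.

Apart from standard real analysis, the only imported result is the Gaussian Poincaré inequality.

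### Related work

The usual analysis of ZO stochastic gradient descent passes through a Gaussian smoothing of the objective [6, 8]. Chen et al. [5] extend it to subspaces that are kept for several steps. They assume that each sample loss is smooth and that the frozen factor has orthogonal columns of fixed length. Yu et al. [11] also freeze orthogonal factors. The proof in [2] adapts that of [5], and it is the only earlier argument for the KronZO bound that we know of.

We keep from [2, 5] the reduction to a subproblem and the idea of treating its steps as one large step. Young's inequality with weight $1/\nu$ is a standard way to control the drift over $\nu$ steps; see, e.g., [7]. Balasubramanian and Ghadimi [3] interpret ZO estimators through Stein's identity. Shamir [10] combines the symmetry of the central difference with concentration to bound its second moment, and Akhavan et al. [1] use a Poincaré inequality for that purpose. Lemma 1 is a Gaussian form of these ideas.

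## 2 Preliminaries

This section fixes the notation and recalls the iteration analyzed in [2, Section 4].

### 2.1 Notation

The parameter is a matrix $\theta\in\mathbb R^{m\times n}$ with $m=m_1m_2$ and $n=n_1n_2$. We write
$$p=m_1n_1,\qquad r=m_2n_2 .$$
Norms and inner products are those of Frobenius. The objective is $\mathcal L(\theta)=\mathbb E_\xi[\mathcal L(\theta;\xi)]$, where the sample loss is jointly measurable and differentiable in $\theta$. Its infimum $\mathcal L^*$ is finite, and the starting point $\theta_0$ is fixed.

### 2.2 The KronZO iteration

Let $A_t\in\mathbb R^{m_1\times n_1}$ and $B_k\in\mathbb R^{m_2\times n_2}$ be standard Gaussian matrices and let $\xi_t$ be copies of $\xi$, all mutually independent. Fix a step size $\alpha>0$, a smoothing parameter $\epsilon>0$ and an integer $\nu\ge1$. The iterates are
$$
\theta_{t+1}=\theta_t-\alpha\,\frac{\mathcal L(\theta_t+\epsilon Z_t;\xi_t)-\mathcal L(\theta_t-\epsilon Z_t;\xi_t)}{2\epsilon}\,Z_t,
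\qquad Z_t=A_t\otimes B_{\lfloor t/\nu\rfloor}. \tag{1}
$$
As in the theorem of [2], there is one layer and one direction per step, and no step is rejected.

## 3 Convergence results

We first recall the statement of [2] and show that it must be corrected. We then state the corrected theorem. The proofs are in the Appendix.

**Assumption 1.** There are $L>0$ and $\sigma\ge0$ such that, for all $\theta$ and $\theta'$,

1. $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|\le L\|\theta-\theta'\|$;
2. $\mathbb E_\xi[\nabla\mathcal L(\theta;\xi)]=\nabla\mathcal L(\theta)$ and $\mathbb E_\xi\|\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.

Let $T=K\nu$, $\bar L=rL$ and $\bar\sigma^2=r\sigma^2$, and define
$$
a=\bar Lp\nu\alpha,\qquad \beta=\tfrac14-28a-144a^2,\qquad G_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal L(\theta_{k\nu})\|^2 .
$$
The step condition of [2] is
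$$
0<\alpha<\frac{-28+\sqrt{28^2+144}}{288\,\bar Lp\nu}. \tag{2}
$$
It says that $\beta>0$, and so implies $a<1/112$. Under Assumption 1 and (2), Theorem 1 of [2] asserts that
$$
\begin{aligned}
\kappa\beta\,G_K\le{}&\frac{\mathcal L(\theta_0)-\mathcal L^*}{T\alpha}+\frac{\bar L^2p\epsilon^2}{2}+66\bar L^3p^3\epsilon^2\alpha+12\bar\sigma^2\bar Lp\alpha\\
&+536\nu^2\bar L^4p^2\alpha^2\epsilon^2+24\nu^3\bar L^2\alpha^3\bar\sigma^2
\end{aligned} \tag{3}
$$
with $\kappa=r$. The expectation in $G_K$ is left implicit there. An almost sure bound would imply the bound in expectation, so the next result applies to both readings.

**Proposition 1.** *Fix any dimensions, any $\nu\ge1$ and any $\kappa>4$. Let $\mathcal L(\theta;\xi)=\frac12\|\theta\|^2$, with $L=1$, $\sigma=0$ and $\theta_0\ne0$. Then (3) fails for some $K$, some $\epsilon>0$ and some $\alpha$ satisfying (2). In particular, (3) with $\kappa=r$ is false for every $r\ge5$.*

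The factor $r$ enters in the last step of [2], where the gradient of the subproblem is taken to be $\nabla\mathcal L(\theta)\otimes B$. That gradient is in fact an $m_1\times n_1$ matrix, whose mean squared norm is $\|\nabla\mathcal L(\theta)\|^2$ by (10) below. The natural correction is therefore $\kappa=1$.

**Theorem 1.** *Suppose that Assumption 1 and (2) hold. Let $\kappa=1$ if $r\ge4$, and $\kappa=1/2$ if $r\le3$. The iterates (1) satisfy*
$$
\kappa\beta\,G_K\le\frac{\mathcal L(\theta_0)-\mathcal L^*}{T\alpha}+\frac{\bar L^2p\epsilon^2}{2}+60\bar L^3p^2\epsilon^2\alpha+9\bar\sigma^2\bar Lp\alpha . \tag{4}
$$
*In particular, they satisfy (3) with this $\kappa$.*

With $\alpha=\epsilon=T^{-1/2}$, condition (2) holds for large $T$ and $\beta\to1/4$. Hence $G_K=\mathcal O(T^{-1/2})$, which is the rate announced in [2].

## 4 Conclusion and future work

The corrected KronZO bound follows from one moment estimate and one scalar recursion. This route also avoids two gaps in the earlier argument. Lemma 4 of [2] uses smoothness of the sample losses, whereas we need only that of their mean. Lemma 6 of [2] needs $\alpha L\|B\|^2$ to be small, which fails with positive probability for Gaussian $B$. Our Lemma 2 has no such condition.

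### Limitations and future work

For $r\ge4$, the largest admissible $\kappa$ in (3) lies between $1$ and $4$, and we do not determine it. For $r\le4$, we neither prove nor refute the printed value $\kappa=r$; ours is smaller by a factor of at most $6$. The factorization rule of [2, Algorithm 1] gives $p\le r$, so under that rule these cases concern layers with at most 16 weights. As in [2], the analysis does not cover the selection of the best of several directions.

## 5 Appendix

We bound the moments of the estimator, apply the bounds to one subproblem, and then prove Theorem 1 and Proposition 1.

### 5.1 Moments of the estimator

Let $A$ be a standard Gaussian vector in $\mathbb R^p$ and let $\varphi$ be smooth with compact support. Integration by parts gives $\mathbb E[A_i\varphi(A)]=\mathbb E[\partial_i\varphi(A)]$. The Gaussian Poincaré inequality [4, Theorem 3.20] states that $\operatorname{Var}\varphi(A)\le\mathbb E\|\nabla\varphi(A)\|^2$.

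**Lemma 1.** *Let $c:\mathbb R^p\to\mathbb R$ be odd and differentiable, with $J:=\mathbb E\|\nabla c(A)\|^2<\infty$. Then*
$$
\mathbb E[c(A)A]=\mathbb E[\nabla c(A)],\qquad \mathbb E\|c(A)A\|^2\le6pJ .
$$

**Proof.** Suppose first that $c$ is smooth with compact support. The identity is integration by parts. Since $c$ is odd, it has mean zero, and the Poincaré inequality gives $\mathbb E[c(A)^2]\le J$. Let $S=\mathbb E\|c(A)A\|^2$. Integrating by parts with $\varphi(A)=A_ic(A)^2$ and summing over $i$,
$$
S=p\,\mathbb E[c(A)^2]+2\,\mathbb E\langle c(A)A,\nabla c(A)\rangle\le pJ+\tfrac12S+2J .
$$
Thus $S\le(2p+4)J\le6pJ$.

The general case follows by approximation. A differentiable function of one variable with locally integrable derivative is locally absolutely continuous [9, Theorem 7.21], so $\nabla c$ is the weak gradient of $c$. Truncation, an even cut-off and an even mollifier give odd, smooth, compactly supported functions that tend to $c$ almost everywhere and whose gradients tend to $\nabla c$ in Gaussian $L^2$. The inequality passes to the limit by Fatou's lemma, and the identity by uniform integrability. □

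### 5.2 Reduction to a subproblem

Condition on $\theta=\theta_{k\nu}$ and $B=B_k$, and number the next $\nu$ steps from $0$. Let
$$
\mathcal G(X;\xi)=\mathcal L(\theta+X\otimes B;\xi),\qquad \mathcal G(X)=\mathcal L(\theta+X\otimes B).
$$
The map $X\mapsto X\otimes B$ and its adjoint have operator norm $\|B\|$. By the chain rule, $\mathcal G$ satisfies Assumption 1 with constants $\tilde L=\|B\|^2L$ and $\tilde\sigma^2=\|B\|^2\sigma^2$. The iterates (1) equal $\theta+X_t\otimes B$, where $X_0=0$ and
$$
X_{t+1}=X_t-\alpha\,c_t(A_t)A_t,\qquad c_t(A)=\frac{\mathcal G(X_t+\epsilon A;\xi_t)-\mathcal G(X_t-\epsilon A;\xi_t)}{2\epsilon}.
$$

**Lemma 2.** *Let $g=\nabla\mathcal G(0)$, $\delta=\tilde L\epsilon\sqrt p$, $h=\tilde Lp\alpha$ and*
$$H=(\nu+6p)(\|g\|^2+\delta^2)+3p\tilde\sigma^2.$$
*For every $\alpha>0$ and every $\lambda\ge1/2$,*
$$
\frac{\mathbb E\,\mathcal G(X_\nu)-\mathcal G(0)}{\nu\alpha}\le-(1-\lambda)\|g\|^2+\frac{\delta^2}{4\lambda}+(e-1)e^{6\nu h}\tilde L\alpha H . \tag{5}
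$$

**Proof.** *Moments.* Set $x_t=\mathbb E\|X_t\|^2$ and
$$W_t=\tfrac12\big(\nabla\mathcal G(X_t+\epsilon A_t)+\nabla\mathcal G(X_t-\epsilon A_t)\big).$$
The Lipschitz bound and the parallelogram law give
$$
\mathbb E\|W_t-g\|^2\le\tfrac12\tilde L^2\,\mathbb E\big[\|X_t+\epsilon A_t\|^2+\|X_t-\epsilon A_t\|^2\big]=\tilde L^2x_t+\delta^2. \tag{6}
$$
The function $c_t$ is odd, and $\nabla c_t(A_t)$ is the average of the two sample gradients $\nabla\mathcal G(X_t\pm\epsilon A_t;\xi_t)$. Given $(X_t,A_t)$, this average has mean $W_t$ and, by convexity, variance at most $\tilde\sigma^2$. Apply Lemma 1 conditionally on $(X_t,\xi_t)$, then average and use (6):
$$
\begin{aligned}
\mathbb E[c_t(A_t)A_t\mid X_t]&=\mathbb E[W_t\mid X_t],\\
\mathbb E\|c_t(A_t)A_t\|^2&\le6p\big(2\|g\|^2+2\delta^2+2\tilde L^2x_t+\tilde\sigma^2\big).
\end{aligned} \tag{7}
$$
By induction on $t$, all these moments are finite.

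*Drift.* Expand $\|X_{t+1}\|^2$, and use (7), the Cauchy–Schwarz inequality and (6):
$$
x_{t+1}\le x_t+2\alpha\sqrt{x_t}\,\big(\|g\|+\delta+\tilde L\sqrt{x_t}\big)+6p\alpha^2\big(2\|g\|^2+2\delta^2+2\tilde L^2x_t+\tilde\sigma^2\big).
$$
Since $2\alpha\sqrt{x_t}(\|g\|+\delta)\le x_t/\nu+2\nu\alpha^2(\|g\|^2+\delta^2)$,
$$
x_{t+1}\le\big(1+\tfrac1\nu+2h+12h^2\big)x_t+2\alpha^2H\le\big(1+\tfrac1\nu\big)e^{5h}x_t+2\alpha^2H .
$$
Now $x_0=0$ and $\sum_{j=0}^{\nu-1}(1+1/\nu)^j\le(e-1)\nu$, so
$$
x_t\le M:=2(e-1)e^{5\nu h}\nu\alpha^2H,\qquad 0\le t\le\nu. \tag{8}
$$

*Descent.* Smoothness gives $\mathcal G(X_\nu)-\mathcal G(0)\le\langle g,X_\nu\rangle+\frac{\tilde L}2\|X_\nu\|^2$, and (7) gives $\mathbb E X_\nu=-\alpha\sum_{t<\nu}\mathbb EW_t$. By Young's inequality,
$$-\langle g,W_t\rangle\le-(1-\lambda)\|g\|^2+\frac{\|W_t-g\|^2}{4\lambda}.$$
Together with (6) and (8), these yield
$$
\frac{\mathbb E\,\mathcal G(X_\nu)-\mathcal G(0)}{\nu\alpha}\le-(1-\lambda)\|g\|^2+\frac{\delta^2}{4\lambda}+\Big(1+\frac{\tilde L\nu\alpha}{2\lambda}\Big)\frac{\tilde LM}{2\nu\alpha}. \tag{9}
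$$
The last parenthesis is at most $1+\nu h\le e^{\nu h}$, which proves (5). □

### 5.3 Convergence analysis

**Proof of Theorem 1.** Let $s=\|B\|^2/r$, $D=\bar L^2p\epsilon^2$ and $N=\bar\sigma^2\bar Lp\alpha$. Then
$$\tilde L=s\bar L,\qquad \tilde\sigma^2=s\bar\sigma^2,\qquad \delta^2=s^2D,\qquad \nu h=as.$$
Each entry of $g$ is the inner product of $B$ with the corresponding $m_2\times n_2$ block of $\nabla\mathcal L(\theta)$. The direction of $B$ is uniform and independent of $(\theta,s)$, so
$$
\mathbb E\big[\|g\|^2\mid\theta,s\big]=s\,\|\nabla\mathcal L(\theta)\|^2 . \tag{10}
$$
Since $rs$ is chi-square with $r$ degrees of freedom, $\mathbb Es=1$, $\mathbb Es^2=1+2/r$ and
$$
\mu_j:=(e-1)\,\mathbb E[s^je^{6as}]=(e-1)\Big(1-\frac{12a}r\Big)^{-r/2-j}\,\prod_{i=0}^{j-1}\Big(1+\frac{2i}r\Big). \tag{11}
$$
Put $\eta=\bar L\alpha(\nu+6p)$, and note that $\eta\le a+6a/\nu\le7a$. Take the full expectation in (5) and average over $k$. The expected losses are finite by induction and telescope, so
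$$
(1-\lambda-\mu_2\eta)\,G_K\le\frac{\mathcal L(\theta_0)-\mathcal L^*}{T\alpha}+\Big(\frac{1+2/r}{4\lambda}+\mu_3\eta\Big)D+3\mu_2N . \tag{12}
$$

It remains to evaluate the constants. The factor preceding the product in (11) increases with $a$ and $j$. It decreases with $r$, as the series of its logarithm shows. For $a<1/112$ and $j\le3$, it is therefore at most $(e-1)(112/109)^5<2$ when $r\ge4$, and at most $(e-1)(28/25)^{7/2}<8/3$ for every $r$.

*Case $r\ge4$.* Here $\mu_2\le3$ and $\mu_3\le6$. Choose $\lambda=\frac34+28a-3\eta$, which lies in $[\frac34,1]$. The coefficient of $G_K$ in (12) is at least $\frac14-28a\ge\beta$, and that of $N$ is at most $9$. By convexity, $\frac3{8\lambda}\le\frac12-\frac12(\lambda-\frac34)$ on $[\frac34,1]$. The coefficient of $D$ is therefore at most
$$
\tfrac12-14a+\tfrac{15}2\eta\le\tfrac12+45a/\nu .
$$
Since $aD/\nu=\bar L^3p^2\epsilon^2\alpha$, this proves (4).

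*Case $r\le3$.* Here $\mu_2\le8$ and $\mu_3\le40$. Choose $\lambda=\frac12$. The coefficient of $G_K$ is at least $\frac12-56a\ge2\beta$. Those of $D$ and $N$ are at most $2+240a/\nu$ and $24$. Dividing (12) by $4$ proves (4). □

### 5.4 Necessity of the correction

**Proof of Proposition 1.** Central differences are exact for a quadratic, so $\theta_{t+1}=\theta_t-\alpha\langle\theta_t,Z_t\rangle Z_t$ for every $\epsilon$. Let $\Pi$ be the orthogonal projector onto $\{X\otimes B:X\in\mathbb R^{m_1\times n_1}\}$. Given $B$, one step multiplies the mean of the iterate by $I-\alpha\|B\|^2\Pi$. Thus $\nu$ steps multiply it by
$$I-\big(1-(1-\alpha\|B\|^2)^\nu\big)\Pi.$$
The projector $\Pi$ acts on each block as the projection onto the direction of $B$, so its mean given $\|B\|$ is $I/r$. Hence $\mathbb E\theta_{k\nu}=\rho^k\theta_0$, where
$$
\rho=1-\tfrac1r\,\mathbb E\big[1-(1-\alpha\|B\|^2)^\nu\big]=1-\nu\alpha+\mathcal O(\alpha^2).
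$$
By Jensen's inequality, $\mathbb E\|\nabla\mathcal L(\theta_{k\nu})\|^2\ge\rho^{2k}\|\theta_0\|^2$.

Suppose that (3) holds for all $K$, all $\epsilon>0$ and all $\alpha$ satisfying (2). Fix $\alpha$ small enough that also $0<\rho<1$. Multiply (3) by $T\alpha$, let $\epsilon\to0$, and then let $K\to\infty$. Since $\sigma=0$ and $\mathcal L(\theta_0)-\mathcal L^*=\frac12\|\theta_0\|^2$, we obtain
$$
\kappa\beta\,\frac{\nu\alpha}{1-\rho^2}\le\frac12 .
$$
As $\alpha\to0$, the left side tends to $\kappa/8$. Therefore $\kappa\le4$. □
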